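# The Price of a Hyperplane: Sharp Risk Bounds for Piece-Wise Linear Production Frontiers with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Structural Risk Minimization has been proposed as a remedy for overfitting in the estimation of polyhedral technologies. Applying it requires knowing how much generalization error each hyperplane adds. We study this question for noisy frontiers that are minima of $k$ affine functions of $m\ge2$ inputs, which is max-affine regression up to sign. We assume log-concave inputs, sub-Gaussian noise, inputs and coefficients of size at most the sample size $n$, and bounded frontiers (Lipschitz frontiers with bounded mean suffice for Gaussian inputs). Least squares then has mean squared error $O(k(m\ln\ln n+\ln n)/n)$. If the inputs are Gaussian or uniform on a box, the bound improves to the order
$$\frac kn\Big(m\ln\ln n+\min\{\ln n,\ (m-2)\ln k\}\Big).$$
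No separation between hyperplanes is needed, and a penalized estimator attains these bounds without knowing $k$. With standard Gaussian noise, $k\ge2$ and $n\ge(km)^a$ for an absolute constant $a$, the second bound is minimax optimal up to absolute constants, and so is the first for a suitable log-concave input law.

**Keywords:** production frontiers; PAC learning; structural risk minimization; max-affine regression; minimax rates

**MSC:** 62G08; 62C20; 90C08

## 1. Introduction

Structural Risk Minimization (SRM) arranges hypotheses in nested classes and selects among them by adding a capacity term to the empirical error (Vapnik [1]). The principle is only as good as that term. If it is too small, the model overfits. If it is too large, real structure is discarded.

Production theory supplies a natural hierarchy. Data Envelopment Analysis (DEA) describes a technology as an intersection of half-spaces fitted to $n$ Decision Making Units (Charnes et al. [2]; Banker et al. [3]). Guerrero et al. [4] proposed controlling the overfitting of such estimates through SRM, and identified the number of hyperplanes as a key parameter. Their fat-shattering bound does not depend on that number, however, and its derivation needs a margin large enough to make the denominator in their formula (13) positive. This leaves open how much generalization error a hyperplane costs.

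The same question arises whenever frontiers with few hyperplanes are fitted to noisy data (Hannah and Dunson [5]; Olesen and Ruggiero [6]). For $k$ hyperplanes and $m$ inputs, the risk bounds of Balázs et al. [7] and Han and Wellner [8] carry at least a factor $\ln n$ on top of the parametric rate $km/n$. Ghosh et al. [9] recover the coefficients for Gaussian inputs, provided that the pieces are separated and each is active with non-negligible probability. Kur et al. [10] showed that least squares over all concave functions can be polynomially slower at piece-wise linear functions when $m\ge5$. Exact rates are known for one equispaced input: Gao et al. [11] found an iterated logarithm for monotone step functions, and Shen et al. [12] extended this to shape-constrained splines, including convex piece-wise linear functions. We know of no matching upper and lower bounds for several inputs.

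In this paper, we obtain such bounds. Under the assumptions of Section 2, the upper bounds hold whenever $km\le n$. The lower bounds concern the scenarios of Table 1, with Gaussian noise, $k\ge2$ and $n\ge(km)^a$. The main consequences are the following:

(a) For every log-concave input law, least squares has risk $O(k(m\ln\ln n+\ln n)/n)$. The full logarithm is paid at most once per hyperplane, rather than once per coefficient.

(b) For uniform or Gaussian inputs, the minimax risk has order $k\ln\ln n/n$ with two inputs. It has order $k(\ln k+\ln\ln n)/n$ with any fixed larger number of inputs.

(c) For the same input laws and $m\ge\ln n$, the minimax risk has order $km\ln\ln n/n$. The parametric rate is unattainable even with two hyperplanes.

(d) An SRM rule attains these rates without knowing $k$, and satisfies an oracle inequality when the frontier is not piece-wise linear.

Section 2 fixes the model. Section 3 states the capacity bound, whose proof is in Appendix A. Section 4 analyzes the estimators, and Section 5 proves the lower bounds. Sections 6 and 7 discuss the results and conclude.

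## 2. Background

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, volume or cardinality, and $\|\cdot\|_q$ for the norm of $L^q(\mu)$.

### 2.1. Frontier Estimation with Noise

We observe $n\ge16$ independent copies of $(x,y)$, where $y=f(x)+\xi$ and $x\in\mathbb R^m$, $m\ge2$. For some $B>0$, we assume:

**(H1)** The law $\mu$ of $x$ has a log-concave density, and $E|x|^2\le n^2$.

**(H2)** $E[e^{t\xi}\mid x]\le e^{B^2t^2/2}$ for all real $t$.

**(H3)** $f$ belongs to a class $F$ of concave functions such that every difference $u$ of two members satisfies
$$\|u\|_4^4\le B^2\|u\|_2^2,\qquad \mu(|u|>sB)\le e^{1-s}\quad(s>0).$$

Condition (H3) implies $\|u\|_2\le\|u\|_4\le B$, and it holds whenever $|u|\le B$. The model includes stochastic frontiers with normal noise and half-normal inefficiency independent of the inputs. There, $f$ is the frontier minus the mean inefficiency (Kuosmanen and Kortelainen [13]).

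**Definition 1 (hierarchy).** $F_k$ consists of the members of $F$ that are minima of at most $k$ affine functions with coefficients in $[-nB,nB]$. We assume that $F_1$ is non-empty.

**Definition 2 (price of a hyperplane).** The law $\mu$ is *standard* if it is Gaussian or uniform on a box. Put
$$\pi_k=\begin{cases}m\ln\ln n+\min\{\ln n,\ (m-2)\ln k\}&\text{if }\mu\text{ is standard},\\ m\ln\ln n+\ln n&\text{otherwise.}\end{cases}$$

### 2.2. Log-Concave Measures

We use three known facts (Prékopa [14]; Borell [15]; Lovász and Vempala [16], Section 5). A density is *isotropic* if it has mean zero and identity covariance.

**(F1)** Log-concavity is preserved by marginals and by restriction to convex sets. For convex sets $A,A'$ and $0<\lambda<1$,
$$\mu((1-\lambda)A+\lambda A')\ge\mu(A)^{1-\lambda}\mu(A')^\lambda.$$

**(F2)** Under a log-concave probability measure, every affine function $\ell$ satisfies $\|\ell\|_2\le C\|\ell\|_1$ and $\mu(|\ell|>s\|\ell\|_2)\le e^{1-s}$.

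**(F3)** An isotropic log-concave density $\varrho$ on $\mathbb R^d$ is at least $C^{-d}$ on the centered ball of radius $1/9$. Everywhere, $\varrho\le(Cd)^{d/2}$ and $\varrho\le C^d\varrho(0)$.

## 3. Local Capacity of Piece-Wise Linear Hypotheses

Following Le Cam [17], we measure capacity near a fixed hypothesis. The difficulty is that two nearby hypotheses need not have nearby hyperplanes. We first lower the fixed hypothesis, and then rebuild its neighbor by adding hyperplanes.

In this section and in Appendix A, we change signs, so that hypotheses are *maxima* of affine functions, called their pieces. We take $B=1$ and $km\le n$, assume that $n$ exceeds an absolute constant, and put
$$p=(\ln n)^4.$$

**Lemma 1.** *Let $f\in F_k$ and $1/n\le\delta\le2$. There are at most $p^k$ convex functions $h$, each with at most $k$ pieces, with the following property. For every $g\in F_k$ with $\|g-f\|_2\le\delta$, one of them satisfies*
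$$0\le f-h\le Cp,\qquad\|f-h\|_2\le Cp^2\delta,\qquad\|(h-g)_+\|_2^2\le5e^{-3p}.$$

No power of $k$ is lost here. The proof interpolates between two cell decompositions, in the spirit of McCann's displacement interpolation [18].

A *hinge over $h$* is a function $u=(\ell-h)_+$ with $\ell$ affine. For a non-zero hinge, define its volume, mass and mean height by
$$V=\|u\|_1,\qquad\beta=\mu(u>0),\qquad\tau=V/\beta.$$
Tildes mark the same quantities for a second hinge $\tilde u=(\tilde\ell-h)_+$. Put $\eta=p^{-6}$. Two hinges are *close* if $\|u-\tilde u\|_1\le\eta\min\{V,\tilde V\}$.

**Lemma 2.** *Let $h$ be convex with at most $2k$ pieces. Let $\mathcal U$ be the set of hinges over $h$ with $\beta\ge n^{-10}$ and $e^{-3p}\le V\le e^p$. There is a subset of $\mathcal U$, of size $N\le p^{Cm}n^{10}$, that contains a hinge close to each member of $\mathcal U$. If $\mu$ is standard, then also $N\le p^{Cm}k^\gamma$, where $\gamma=1$ for $m=2$ and $\gamma=m+2$ for $m\ge3$.*

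The proof combines Chow's idea that a half-space is determined by its mass and barycenter [19] with the wet-part method of Bárány and Larman [20]. For cap coverings of log-concave measures, see also Pafis [21].

**Lemma 3.** *If $u$ and $\tilde u$ are close, then $\|u-\tilde u\|_2\le C\eta\|u\|_2$, $c\tau\le\tilde\tau\le C\tau$, and $\mu(\tilde\ell+\tilde\tau>h)\le C\beta$. Moreover, $|\ell-\tilde\ell|\le Cp\eta\tau$ on $\{u>0\}\cup\{\tilde u>0\}$, outside a set of measure at most $e^{-2p}$.*

These lemmas yield the main result of the section.

**Theorem 1.** *Assume (H1) and (H3), with the conventions above. Let $f\in F_k$ and $1/n\le\delta\le2$. There are at most $\exp(Ck\pi_k)$ pairs $(\tilde g,E)$, each consisting of a function and a set with $\mu(E)\le1/n$, with the following property. For every $g\in F_k$ with $\|g-f\|_2\le\delta$, one pair satisfies*
$$\|g-\tilde g\|_2\le\delta/p,\qquad\mu\big(\{|g-\tilde g|>1/p\}\setminus E\big)\le e^{-p}.\tag{1}$$

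The first inequality in (1) bounds the local metric entropy. The second allows us to analyze least squares over the whole class $F_k$.

## 4. Structural Risk Minimization over the Number of Hyperplanes

Let $R_n(g)=n^{-1}\sum_i(y_i-g(x_i))^2$. The least squares estimator $\hat f_k$ minimizes $R_n$ over $F_k$. The SRM estimator $\hat f$ solves
$$\min_{1\le k\le n/m}\ \min_{g\in F_k}\ \Big\{R_n(g)+AB^2\frac{k\pi_k}{n}\Big\},\tag{2}$$
where $A$ is a sufficiently large absolute constant. Any measurable solution within $B^2/n$ of the infimum may be used.

**Theorem 2.** *Under (H1)–(H3), for every $k\le n/m$ and for both $\bar f=\hat f_k$ and $\bar f=\hat f$,*
$$E\|\bar f-f\|_2^2\le C\Big(\inf_{g\in F_k}\|g-f\|_2^2+B^2\frac{k\pi_k}{n}\Big).\tag{3}$$
*Suppose also that differences of members of $F$ are bounded by $B$, and let $1/n\le\rho\le1/2$. Then, with probability at least $1-\rho$, the loss $\|\bar f-f\|_2^2$ is at most the right side of (3) plus $CB^2\ln(1/\rho)/n$.*

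**Proof.** Rescale so that $B=1$. The loss is at most one, so we may assume that $n$ is large. For $u=g-f$, put
$$D(g)=nR_n(g)-nR_n(f)=\sum_i\big(u(x_i)^2-2\xi_iu(x_i)\big).$$

*Step 1: clipping and discretization.* Let $M=4\sqrt{\ln n}$, and let $[\cdot]$ denote clipping to $[-M,M]$. Let $\mathcal A$ be the event that $|\xi_i|\le M$ and $|x_i|\le n^3$ for all $i$. Then $P(\mathcal A^c)\le2n^{-3}$. Define $D^*(g)$ like $D(g)$, with $[u]$ in place of $u$. On $\mathcal A$ we have $D\ge D^*$.

Divide the coefficient space into cubes of side $n^{-7}$, and choose a member of $F_k$ in each cube that contains one. This gives a set $\mathcal N_k$ with $\ln|\mathcal N_k|\le Ckm\ln n$. On $\mathcal A$, replacing $g$ by its representative changes $D^*(g)$ and $n\|u\|_2^2$ by at most $C$.

Assign $g\in\mathcal N_k$ to the smallest power of two $\delta\in[1/n,2]$ with $\|u\|_2\le\delta/2$. Then $\delta\le4\|u\|_2+2/n$. Apply Theorem 1 to each resulting shell, centered at any of its members, and assign a pair $(\tilde g,E)$ to each $g$.

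Put $w=[\tilde g-f]$ and $r=([u]-w)1_{E^c}$. Expanding the square off $E$, and using $z^2-2\xi z\ge-\xi^2$ on $E$, gives $-D^*(g)\le T_1+T_2$, where
$$T_1=\sum_i\big((2\xi_iw-w^2)1_{E^c}+\xi_i^21_E\big)(x_i),\qquad T_2=2\sum_i(\xi_i-w(x_i))\,r(x_i).$$

*Step 2: the term $T_1$.* This term depends only on the pair. By (H3),
$$E\min\{u^2,4\}\ge\|u\|_2^2-\tfrac14\|u\|_4^4\ge\tfrac34\|u\|_2^2.$$
Hence (1) gives $\|\min\{|w|,2\}\|_2\ge\delta/5-1/n$. Condition (H2) implies $E[e^{\xi^2/4}\mid x]\le\sqrt2$. Therefore
$$Ee^{T_1/4}\le\big(Ee^{-w^2/8}+2/n\big)^n\le Ce^{-cn\delta^2}.\tag{4}$$

*Step 3: the term $T_2$.* Take $\lambda=\ln n$, so that $p=\lambda^4$. By (H2),
$$Ee^{\lambda T_2}\le(Ee^W)^n,\qquad W=2\lambda^2r^2+2\lambda|wr|.$$
Where $|r|\le1/p$, we have $W\le1$. The remaining set has measure at most $e^{-p}$, and $W\le C\lambda^3$ there. Also $EW\le4\lambda\delta^2/p$, since $\|w\|_2\le\delta$ and $\|r\|_2\le\delta/p$. Thus
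$$Ee^{\lambda T_2}\le\big(1+8\lambda\delta^2/p+e^{C\lambda^3-p}\big)^n\le2e^{8n\lambda\delta^2/p}.\tag{5}$$

*Step 4: union bounds.* Use (4) over the pairs and (5) over $\mathcal N_k$. The factor $\lambda$ cancels the logarithm in $\ln|\mathcal N_k|$. For $t\ge0$, with probability at least $1-Ce^{-t}$, every member of a given shell satisfies
$$T_1+T_2\le-cn\delta^2+Ck\pi_k+Ct.$$
There are at most $C\ln n$ shells for each $k$. Replacing $t$ by $t+k+\ln\ln n$ and summing shows that, for absolute constants $c_0$ and $C_0$,
$$Z=\max_k\max_{g\in\mathcal N_k}\big(c_0n\|g-f\|_2^2-D^*(g)-C_0k\pi_k\big)$$
satisfies $P(Z>Ct)\le Ce^{-t}$.

Take $A=C_0$ and fix $g_0\in F_k$. On $\mathcal A$, the definition of either estimator gives
$$c_0n\|\bar f-f\|_2^2\le Z_++D(g_0)+C_0k\pi_k+C.$$
Since $D(g_0)\ge-\sum_i\xi_i^2$, the Cauchy–Schwarz inequality gives $E[D(g_0)1_{\mathcal A}]\le n\|g_0-f\|_2^2+C$. Taking expectations proves (3).

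If $|g_0-f|\le1$, then (H2) gives $Ee^{D(g_0)/4}\le\exp(n\|g_0-f\|_2^2/2)$. Markov's inequality and the tail bound for $Z$ prove the last statement. □

## 5. Optimality in Three Scenarios

We now compare Theorem 2 with the best possible estimator in the scenarios of Table 1. In this section the noise is standard Gaussian and independent of the inputs.

**Table 1.** Scenarios.

| Scenario | Input law | Class $F$ of concave functions | $B$ |
|---|---|---|---|
| I | Uniform on $[0,1]^m$ | Non-decreasing, with values in $[0,1]$ | 1 |
| II | Standard Gaussian | 1-Lipschitz, with mean in $[-1,1]$ | 5 |
| III | Uniform on (the disc inscribed in $[0,1]^2$) $\times\,[0,1]^{m-2}$ | As in I | 1 |

In Scenario II, (H3) follows from Gaussian concentration and the Poincaré inequality, which gives $\|u\|_2^2\le8$ and $\|u\|_4^4\le\|u\|_2^4+16\|u\|_2^2$. Scenario III is not standard.

**Theorem 3.** *There is an absolute constant $a$ such that, in each scenario, for all $m,k\ge2$ and $n\ge(km)^a$,*
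$$c\,\frac{k\pi_k}{n}\le\inf_{\bar f}\sup_{f\in F_k}E\|\bar f-f\|_2^2\le C\,\frac{k\pi_k}{n},$$
*where the infimum is over all estimators.*

The upper bound is Theorem 2. For the lower bound we take $a$ large, so $n$ is also large.

**Definition 3.** A *hard family of size $D$* consists of convex 1-Lipschitz functions $\varphi_0$ and $\varphi_\omega$, $\omega\in\Omega$, with $\ln|\Omega|\ge D$. Each has at most $k$ pieces, with coefficients in $[-\sqrt n,\sqrt n]$. For some $\delta\ge n^{-1/8}$, they satisfy
$$\|\varphi_\omega-\varphi_0\|_2\le3\delta,\qquad\|\varphi_\omega-\varphi_{\omega'}\|_2\ge\delta\quad(\omega\ne\omega').$$

**Lemma 4.** *A hard family of size $D\in[2,km\ln n]$ forces minimax risk at least $cD/n$.*

**Proof.** Let $\kappa=\sqrt{D/n}/(5\delta)$. Then $\kappa\le1/(8m)$ and $3\kappa\delta\le1/8$. Put $f_\omega=b-\kappa(\varphi_\omega-E\varphi_0)$, where $b=0$ in Scenario II and $b=\frac14+\frac1{2m}\sum_jx_j$ otherwise.

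These functions belong to $F_k$ and are $\kappa\delta$-separated. The Kullback–Leibler divergence of each sample law from that associated with $\varphi_0$ is at most $9n\kappa^2\delta^2/2\le D/4$. By Fano's inequality (Tsybakov [22]), every test errs with average probability at least $1-(D/4+\ln2)/D>1/3$. The risk is therefore at least $(\kappa\delta)^2/12$. □

We will use the Gilbert–Varshamov bound. Over an alphabet of $M\ge16$ letters, greedy selection gives at least $M^Q/(2^QM^{Q/2})\ge M^{Q/4}$ words of length $Q$ at mutual Hamming distance at least $Q/2$.

**Lemma 5.** *In Scenarios I and II, let $v=(x_2,\dots,x_m)$. There are at least $\exp(cm\ln\ln n)$ affine functions $\ell(v)$ with $\|\ell_+\|_2=1$ and $|\ell(v)|\le n^{1/100}(1+|v|)$, such that $E[\ell_+\ell'_+]\le1/2$ for distinct members.*

**Proof.** Let $\Lambda$ be the log-Laplace transform of one coordinate. For $\theta\in\mathbb R^{m-1}$, put
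$$Z_\theta=\sum_i\theta_i(v_i-\Lambda'(\theta_i)),\quad I_\theta=\sum_i\big(\theta_i\Lambda'(\theta_i)-\Lambda(\theta_i)\big),\quad s_\theta^2=\sum_i\theta_i^2\Lambda''(\theta_i).$$
Under the probability measure $e^{Z_\theta+I_\theta}d\mu$, the variable $Z_\theta$ is log-concave and centered, with standard deviation $s_\theta$. If $s_\theta\ge1/2$, then (F3) gives $\|(Z_\theta)_+\|_2^2\ge ce^{-I_\theta}/s_\theta$.

Let $\ell_\theta=Z_\theta/\|(Z_\theta)_+\|_2$. Since $z_+\le e^{z/2}$,
$$E[(\ell_\theta)_+(\ell_{\theta'})_+]\le C\sqrt{s_\theta s_{\theta'}}\prod_i\exp\Big(\Lambda\big(\tfrac{\theta_i+\theta_i'}2\big)-\tfrac{\Lambda(\theta_i)+\Lambda(\theta_i')}2\Big).\tag{6}$$
Every factor in the product is at most one.

*Case 1: $\ln n\le m^8$.* Put $t=\min\{\sqrt{m-1},\sqrt{\ln n}/10\}$, so that $t\ge c(\ln n)^{1/16}$. Choose a maximal $\sqrt t$-separated set in the cube $[t/(2\sqrt{m-1}),\,t/\sqrt{m-1}]^{m-1}$. By volume comparison, it has at least $(c\sqrt t)^{m-1}$ points. In both scenarios, $1/15\le\Lambda''\le1$ on $[0,1]$. Hence $I_\theta\le t^2/2$ and $t/8\le s_\theta\le t$, and (6) is at most $Cte^{-t/120}$.

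*Case 2: $\ln n>m^8$.* Put $t=\lfloor(\ln n)^{1/8}\rfloor\ge m$.

- In Scenario II, take $\theta_i\in\{t,2t,\dots,t^2\}$. Then $1\le s_\theta\le t^3$, and (6) is at most $Ct^3e^{-t^2/8}$.
- In Scenario I, take $\theta_i\in\{t^2,t^4,\dots,t^{2t}\}$, a multivariate version of the geometric scales in [11]. Here $\Lambda(z)=\ln((e^z-1)/z)$. Thus $1/2\le s_\theta\le\sqrt m$ and $I_\theta\le\sum_i\ln(1+\theta_i)$. A factor with $\theta_i<\theta_i'$ is at most $4\sqrt{\theta_i/\theta_i'}\le4/t$, so (6) is at most $C/\sqrt t$.

Both choices give $t^{m-1}$ points, with $I_\theta\le t^5$.

In every case, (6) is at most $1/2$. The coefficients of $\ell_\theta$ are bounded by $C\sqrt{s_\theta}\,e^{I_\theta/2}|\theta|(\sqrt m+|\theta|)\le n^{1/100}$, and the same bound holds for the norm of its gradient. □

**Proposition 1.** *Scenarios I and II admit hard families of size $ckm\ln\ln n$.*

**Proof.** Let $Q=\lfloor k/2\rfloor$. Choose affine functions $b_j(x_1)$, $1\le j\le Q$, with slopes $j/(2Q)$, so that $\varphi_0=\max_jb_j$ vanishes at zero and has $Q$ cells $J_j$ of equal probability.

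Take a Gilbert–Varshamov code of length $Q$ over the functions of Lemma 5. With $\varepsilon=n^{-1/10}$, set
$$\varphi_\omega=\max_j\big(b_j(x_1)+\varepsilon(\ell_{\omega_j}(v))_+\big).$$
This function has at most $k$ pieces and satisfies the slope and coefficient bounds.

Put $G=n^{1/100}(1+|v|)$. The function $\varphi_\omega-\varphi_0$ equals $\varepsilon\sum_j1_{J_j}(\ell_{\omega_j})_+$ unless $x_1$ is within $2Q\varepsilon G$ of a breakpoint. The discrepancy never exceeds $\varepsilon G$, so its squared norm is at most $4Q^2\varepsilon^3EG^3\le\varepsilon^2/100$.

The main terms have norm $\varepsilon$ and mutual distances at least $\varepsilon/\sqrt2$. Definition 3 therefore holds with $\delta=\varepsilon/2$. □

**Proposition 2.** *Scenario III admits a hard family of size $ck\ln n$. If $m\ge3$ and $k\ge C_1m^4$, for a large absolute constant $C_1$, then Scenarios I and II admit hard families of size $ck\min\{\ln n,m\ln k\}$.*

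**Proof.** Suppose that $\varphi_0$ has at most $k/2$ pieces and has $M\ge16k$ hinges with disjoint supports and norms in $[w,2w]$, where $w\ge n^{-1/8}$. Suppose also that all the pieces involved satisfy the slope and coefficient bounds. Form $Q=\lfloor k/2\rfloor$ disjoint groups of $\lfloor M/Q\rfloor$ hinges, and add one hinge from each group according to a Gilbert–Varshamov code. This gives a hard family of size $ck\ln(M/k)$, with $\delta=w\sqrt Q$.

In Scenario III, take $\varphi_0=0$ and $M=\lfloor n^{1/50}\rfloor$. Use the unit-slope hinges supported on the segments of the disc outside an inscribed regular $M$-gon. Their norms are equal and at least $cM^{-7/2}\ge n^{-1/8}$.

For Scenarios I and II we need a function with many vertices, as in the Voronoi diagrams of Klee [23]. Let $2\le r\le\lceil m/2\rceil$ and $q=\lfloor k/(2r)\rfloor$. Let $\chi$ be the convex function with $q$ pieces that interpolates $t^2/2$ at $0,1/q,\dots,1$. In the variables $(t_1,\dots,t_r,z_1,\dots,z_{r-1})$, with $z_r=0$, put
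$$w_i=\chi(t_i)+z_i,\qquad\Phi=\max_iw_i.$$
The function $\Phi$ has at most $k/2$ pieces. For $b\in\{1/q,\dots,1-1/q\}^r$ and $\varepsilon=1/(4rq^2)$, let
$$\ell_b=\varepsilon+\frac1r\sum_i(b_it_i-b_i^2/2+z_i).$$
Convexity of $\chi$ gives
$$\ell_b-\Phi\le\varepsilon-\Big(\max_iw_i-\frac1r\sum_iw_i\Big)-\frac1{2rq}\sum_i|t_i-b_i|,$$
with equality when all $|t_i-b_i|\le1/q$.

On the support of $(\ell_b-\Phi)_+$, we thus have $\sum_i|t_i-b_i|<1/(2q)$ and $|w_i-w_r|<r\varepsilon$. The supports are disjoint and lie in $[-1,1]^{2r-1}$. In the volume-preserving coordinates $(t_i-b_i,\ w_i-w_r)$, all these hinges coincide. Each is at least $\varepsilon/2$ where all $|t_i-b_i|\le1/(8rq)$ and $|w_i-w_r|\le\varepsilon/8$, a set of volume at least $k^{-Cr}$.

Map $[-1,1]^{2r-1}$ onto $[0,1/r]^{2r-1}$ in the first $2r-1$ inputs, and divide all functions by $4r$. They become 1-Lipschitz with bounded coefficients. On the small cube, the marginal density is at least $C^{-r}$ and varies by a factor of at most two. The hinge norms therefore lie in $[w,2w]$ with $w\ge k^{-C_2r}$.

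Choose $r=\min\{\lceil m/2\rceil,\lfloor\ln n/(8C_2\ln k)\rfloor\}$, which is at least two for large $a$. Then $w\ge n^{-1/8}$. Since $q-1\ge k^{2/3}$, the number $M=(q-1)^r$ of hinges satisfies $M/k\ge k^{r/6}\ge16$. The family has size $ckr\ln k$, as required. □

**Proof of Theorem 3.** Apply Lemma 4 to both propositions and take the larger bound.

In Scenarios I and II, the second term of $\pi_k$ vanishes if $m=2$. If $k<C_1m^4$, it is at most $C\min\{\ln n,m\ln m\}\le Cm\ln\ln n$. In these cases Proposition 1 suffices.

In Scenario III with $m\ge4$, apply Proposition 1 to the last $m-2$ inputs. For $m\le3$, the term $\ln n$ already dominates. □

## 6. Discussion

The two terms of $\pi_k$ have different origins. The term $m\ln\ln n$ pays for the orientation and scale of a hyperplane that is active on a small region. The other term pays for its location. With two inputs, a frontier with $k$ pieces has only $O(k)$ vertices. With three inputs, it can have on the order of $k^2$, which produces the factor $\ln k$. The same threshold, in the joint input–output space, appears in the VC dimension of intersections of half-spaces (Csikós et al. [24]). A curved input domain offers polynomially many locations even when $k=2$.

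The results have several limitations. The lower bounds require Gaussian noise and $n\ge(km)^a$, and purely one-sided errors may permit faster rates. The constant in the penalty is not numerically calibrated. Finally, problem (2) is not convex. Our guarantees concern its global solution, and they do not cover the quadratic program of [4].

## 7. Conclusions and Future Work

For the three scenarios and the range of Theorem 3, a hyperplane adds a risk of order $\pi_k/n$. Least squares attains this order, and SRM attains it without knowing the number of hyperplanes. The upper bound $k(m\ln\ln n+\ln n)/n$ holds, with the factor $CB^2$, whenever (H1)–(H3) hold.

It remains to determine the minimax risk when $n<(km)^a$, to treat several outputs, and to find conditions under which an efficient algorithm attains these rates.

## Appendix A

**Proof of Lemma 1.** Write $f=\max_j\ell_j$ with distinct slopes. For $s\in[0,4p]^k$, let $h_s=\max_j(\ell_j-s_j)$, and let $P_j(s)$ be the cell where piece $j$ attains the maximum. Distinct cells overlap in null sets.

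Put $c_j=\mu(P_j(0))$, $\zeta=e^{-3p}$, $K=224p^{3/2}$ and $R(s)=\|(h_s-g)_+\|_2^2$. Let $s$ minimize
$$\ln(R(s)+\zeta)+\frac1{K^2\delta^2}\sum_jc_js_j^2.$$
Comparison with $s=0$ gives
$$\sum_jc_js_j^2\le4pK^2\delta^2.\tag{A1}$$
Let $v_j=(\ell_j-s_j-g)_+1_{P_j(s)}$, so that $R(s)=\sum_j\|v_j\|_2^2$. If $s_j<4p$, the right derivative of the objective in $s_j$ is non-negative, which gives
$$\|v_j\|_1\le(R(s)+\zeta)\frac{c_js_j}{K^2\delta^2}.\tag{A2}$$

By (H3), the indices with $s_j=4p$ contribute at most $\|(f-g-4p)_+\|_2^2\le\zeta$ to $R(s)$. Those with $\|v_j\|_2^2\le\zeta/k$ contribute at most $\zeta$. Let $J$ be the set of remaining indices. By (A2), $c_j>0$ on $J$.

For $j\in J$, put $a_j=\|v_j\|_2^2/\|v_j\|_1$ and $D_j=\{v_j\ge a_j/2\}$. The set $D_j$ is convex and carries at least half of $\|v_j\|_2^2$. Since $\|v_j\|_4\le1$, the Cauchy–Schwarz inequality gives $\mu(D_j)\ge(\zeta/2k)^2\ge e^{-7p}$.

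Define $r_j\ge0$ by $c_jr_j^2=\int_{P_j(0)}(f-g)^2d\mu$, so that $\sum_Jc_jr_j^2\le\delta^2$. The convex set $P_j'=P_j(0)\cap\{\ell_j-g\ge-2r_j\}$ has measure at least $3c_j/4$. With $\lambda=1/(7p)$, let
$$G_j=(1-\lambda)P_j'+\lambda D_j.$$
These sets have three properties:

- By (F1), $\mu(G_j)\ge c_j/4$.
- By concavity of $\ell_j-g$, we have $f-g\ge\lambda a_j/2-2r_j$ on $G_j$.
- The inequalities defining a cell are jointly affine in $(x,s)$, so $G_j\subset P_j(\lambda s)$. Hence the sets $G_j$ are disjoint up to null sets.

It follows that $\sum_Jc_j(\lambda a_j/2-2r_j)_+^2\le4\delta^2$. The triangle inequality then gives $(\sum_Jc_ja_j^2)^{1/2}\le56p\delta$. By (A1), (A2) and the Cauchy–Schwarz inequality,
$$\sum_J\|v_j\|_2^2=\sum_Ja_j\|v_j\|_1\le(R(s)+\zeta)\frac{112p^{3/2}}K=\frac{R(s)+\zeta}2.$$
Thus $R(s)\le5\zeta$.

Round each $s_j$ up to a number $\tilde s_j\in\{\delta,2\delta,4\delta,\dots\}$, and take $h=h_{\tilde s}\le h_s$. There are at most $p$ possible values per coordinate. On $P_j(0)$ we have $0\le f-h\le2s_j+\delta$. Together with (A1), this proves the lemma. □

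**Two estimates for hinges.** Let $\nu$ be the restriction of $\mu\otimes dy$ to $\{y>h(x)\}\subset\mathbb R^d$, where $d=m+1$. It has a log-concave density. A hinge $u=(\ell-h)_+$ corresponds to the half-space $H=\{Z\ge0\}$, where $Z=\ell(x)-y$, and $\nu(H)=V$.

The function $S(t)=\nu(Z\ge t)=\int(\ell-h-t)_+d\mu$ is log-concave by (F1). Level sets of a concave function below its supremum are null, so $S'(0)=-\beta$. Consequently,
$$S(t)\le Ve^{-t/\tau}\qquad(t\in\mathbb R).\tag{A3}$$
Since $\|u\|_2^2=2\int_0^\infty S$, this and the Cauchy–Schwarz inequality give
$$\tau V\le\|u\|_2^2\le2\tau V.\tag{A4}$$

**Proof of Lemma 2.** By affine invariance, assume that $\mu$ is isotropic. Split $\mathcal U$ into at most $Cp/\eta$ classes on which $V\in[V_0,(1+\eta/4)V_0]$. In each class, lower every $\ell$ by a constant until its hinge has volume $V_0$. This moves the hinge by at most $\eta V_0/4$ in $L^1$. By (A4), its new mass is at least $V_0^2/\|u\|_2^2\ge\beta/4$. Split the lowered hinges into at most $p$ dyadic ranges of mass.

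A maximal separated family in each range provides the required representatives. It therefore suffices to bound the size of a family with common volume $V$, masses in $[\beta_0,2\beta_0]$, and mutual $L^1$ distances greater than $\eta V/4$. Here $\beta_0\ge n^{-10}/4$. Put $\tau_0=V/\beta_0$.

*Step 1: disjoint ellipsoids.* Let $\nu_H$ be $\nu$ conditioned on $H$, with mean $b$ and covariance $\Sigma$. Let $\mathbb B^d$ be the unit ball, and put
$$\mathcal E_H=b+\kappa\Sigma^{1/2}\mathbb B^d,\qquad\kappa=c\eta^2.$$
By (F3), this ellipsoid lies in the support of $\nu_H$. For another member $H'$, with mean $b'$, let
$$\Delta=\frac{Z(b)-Z(b')}\tau=\frac1{\tau V}\int_{H\triangle H'}|Z|\,d\nu.$$
By (A3), $E_H|Z|\le\tau$, and so $E_{H'}|Z|\le\tau(1+\Delta)$. If the two ellipsoids meet, (F2) gives $\Delta\le C\kappa(2+\Delta)$, hence $\Delta\le C\kappa$.

For $0<s\le1$, split $H'\setminus H$ at $Z=-s\tau$. By (A3) and Markov's inequality, $\nu(H'\setminus H)\le2sV+V\Delta/s$. Taking $s=\sqrt\Delta$ gives
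$$\|u-u'\|_1=2\nu(H'\setminus H)\le6V\sqrt{C\kappa}\le\eta V/4,$$
a contradiction. The ellipsoids are therefore disjoint.

*Step 2: their location.* Under $\nu_H$, the input $x$ has density $u/V$ with respect to $\mu$, and $\|u/V\|_2^2\le2/\beta_0$ by (A4). For a unit vector $\theta$, the Cauchy–Schwarz inequality and (F2) give
$$\nu_H(|\theta\cdot x|>t)\le(2e^{1-t}/\beta_0)^{1/2}.$$
Thus $E_H(\theta\cdot x)^2\le p^2/4$, and $|x|\le p$ on $\mathcal E_H$.

The height $y-h(x)$ is concave and non-negative on the support $T$ of $\nu_H$. Its mean is $\|u\|_2^2/(2V)\le\tau_0$. If $\varrho$ is the density of $\nu_H$, then log-concavity and (F3) give
$$\nu_H\Big(\frac{b+T}2\Big)\ge2^{-d}\sqrt{\varrho(b)}\int\sqrt\varrho\ge2^{-d}\sqrt{\frac{\varrho(b)}{\sup\varrho}}\ge C^{-m}.$$
On $(b+T)/2$ the height is at least half its value at $b$. That value is therefore at most $C^m\tau_0$. By symmetry and concavity, the height on $\mathcal E_H$ is at most twice its value at $b$. All the ellipsoids thus lie in
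$$\mathcal R=\{|x|\le p,\ 0\le y-h(x)\le C^m\tau_0\}.$$

*Step 3: the general bound.* Let $\Sigma_x$ be the covariance of $x$ under $\nu_H$. Given $x$, the variable $y$ is uniform on an interval of length $u(x)$. Hence
$$\det\Sigma\ge\det\Sigma_x\cdot E_Hu^2/12\ge c\tau_0^2\det\Sigma_x.$$

Project $x$ onto a subspace of dimension $j$. By (F3) and Jensen's inequality, the density $\varrho_j$ of this projection under $\nu_H$ satisfies $\int\varrho_j^2\le2(Cj)^{j/2}/\beta_0$. Its entropy is at least $-\ln\int\varrho_j^2$ and at most that of the Gaussian with the same covariance. The square root of its covariance determinant is therefore at least $(\beta_0/2)(Cj)^{-j/2}$.

Split an eigenbasis of $\Sigma_x$ into at most $1+m/p$ blocks of size at most $\lceil p\rceil$. Since $\beta_0/2\ge e^{-p}$, multiplication gives $\sqrt{\det\Sigma_x}\ge\beta_0p^{-Cm}$. Thus
$$|\mathcal E_H|\ge p^{-Cm}\beta_0\tau_0|\mathbb B^m|,\qquad|\mathcal R|\le p^{Cm}\tau_0|\mathbb B^m|.$$
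The family has at most $p^{Cm}/\beta_0$ members, which proves the first bound.

*Step 4: standard laws.* If $p<m$, then $n^{10}\le e^m$, and the first bound implies the second. Assume $p\ge m$. By (F3), $\nu(\mathcal E_H)\ge p^{-Cm}V$. We bound the total measure of the ellipsoids.

Consider a $d$-simplex $\Gamma$ and $v>0$. We claim that the points of $\Gamma$ lying in some half-space $H$ with $|H\cap\Gamma|\le v$ occupy volume at most
$$(Cd)^d\,v\,\big(1+\ln_+(|\Gamma|/v)\big)^d.\tag{A5}$$
To see this, label the barycentric coordinates of such a point $t_0,\dots,t_d$, with $t_0$ largest. The box $\{|t_i'-t_i|\le t_i/(2d),\ 1\le i\le d\}$ lies in $\Gamma$, and at least half of it lies in $H$. Hence $\prod_{i\ge1}t_i\le\vartheta$, where $\vartheta=2vd^d/(d!|\Gamma|)$. This condition defines a subset of $[0,1]^d$ of volume at most $\vartheta(1+\ln_+(1/\vartheta))^d$. Multiplying by the Jacobian $d!|\Gamma|$ and by the $d+1$ choices of largest coordinate proves (A5).

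In the uniform case, use the supporting cube. In the Gaussian case, divide $[-p,p]^m$ into at most $p^{Cm}$ cubes of side at most $1/p$. The density varies by a factor of at most $C^m$ on each cube. Above the intersection of a cube with a cell of $h$, the layer $0\le y-h\le C^m\tau_0$ is a convex prism with at most $2k+2m+1$ facets.

Barycentric subdivision cuts each prism into at most $(2k+2m+1)^d$ simplices. For $m=2$, Euler's formula shows that the cells in a square have $O(k)$ edges in total, so $O(k)$ simplices per square suffice. In all cases, there are at most $p^{Cm}k^\gamma$ simplices.

Apply (A5) to each simplex, with $v$ equal to $V$ divided by the minimum density there. The layer has $\nu$-measure at most $C^m\tau_0$, so $|\Gamma|/v\le C^m/\beta_0$. The ellipsoids therefore occupy $\nu$-measure at most $p^{Cm}V$ in each simplex. Their number is at most $p^{Cm}k^\gamma$. □

**Proof of Lemma 3.** Condition $\mu$ on the convex set $\{u>0\}$. Then $u$ has mean $\tau$ and, by (A4), second moment at most $2\tau^2$. The Paley–Zygmund inequality gives $u\ge\tau/2$ with probability at least $1/8$. Markov's inequality gives $|u-\tilde u|\le16\eta\tau$ with probability at least $15/16$.

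On the intersection of these events, both hinges are positive. Thus $|\ell-\tilde\ell|\le16\eta\tau$ with probability at least $1/16$. The one-dimensional density bound in (F3) bounds the standard deviation of $\ell-\tilde\ell$ by $C\eta\tau$, and Chebyshev's inequality then bounds its mean. Its conditional $L^2$ norm is therefore at most $C\eta\tau$. The same argument applies on $\{\tilde u>0\}$, with $\tilde\tau$.

Since $|u-\tilde u|\le|\ell-\tilde\ell|$, (A4) gives
$$\|u-\tilde u\|_2^2\le C\eta^2(\|u\|_2^2+\|\tilde u\|_2^2).$$
Hence $\|u-\tilde u\|_2\le C\eta\|u\|_2$. By (A4) and closeness, $\tilde\tau$ is comparable to $\tau$ and $\tilde\beta$ to $\beta$. Applying (F2) on the two supports proves the last assertion. Finally, (A3) gives
$$\mu(\tilde\ell+\tilde\tau>h)\le\tilde S(-2\tilde\tau)/\tilde\tau\le e^2\tilde\beta\le C\beta.\qquad\square$$

**Proof of Theorem 1.** Choose $h$ by Lemma 1, and put $G=(g-h)_+$. Then $\|G\|_2\le p^3\delta$ and $G\le|f-g|+Cp$.

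*Step 1: large hinges.* Start from $h$. While some piece of $g$ has a hinge of norm greater than $p^4\delta/\sqrt k$ over the current function, add that piece to the maximum. The increments are non-negative and sum to at most $G$, so their squared norms sum to at most $\|G\|_2^2$. The process stops after at most $k/p^2$ steps.

Round the coefficients of the added pieces to multiples of $n^{-6}$, and call the resulting maximum $h'$. Then $h'\ge h$, and $h'$ has at most $2k$ pieces. Given $h$, there are at most $\exp(Ckm)$ possibilities for it.

Let $e_0(x)$ be the largest absolute rounding error of an added piece at $x$. By (H1) and (F2), $\|e_0\|_2\le n^{-3}$ and $\mu(e_0>1/n)\le e^{-2p}$. For the pieces $\ell_j$ of $g$, the hinges $u_j=(\ell_j-h')_+$ satisfy
$$u_j\le G,\qquad\|u_j\|_2\le2p^4\delta/\sqrt k.\tag{A6}$$

*Step 2: the remaining hinges.* Fix the set given by Lemma 2 for $h'$. We assign to each $u_j$ an approximation $\tilde u_j$ and a set $E_j$, which is empty unless specified.

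- If $V<e^{-3p}$, take $\tilde u_j=0$. Hölder's inequality gives $\|u_j\|_2^2\le V^{2/3}\|G\|_4^{4/3}\le n^{-4}$. Markov's inequality gives $\mu(u_j>1/(4p))\le e^{-2p}$.
- If $V\ge e^{-3p}$ and $\beta\ge n^{-10}$, take a close hinge $\tilde u_j$ from the fixed set. By (H3) and (A6), $\tau\le Cp$. Lemma 3 gives $\|u_j-\tilde u_j\|_2\le C\delta/(p^2\sqrt k)$ and $\mu(|u_j-\tilde u_j|>1/(4p))\le e^{-2p}$.
- If $V\ge e^{-3p}$ and $\beta<n^{-10}$, take $\tilde u_j=0$. Then $\|u_j\|_2^2\le\sqrt\beta\,\|G\|_4^2\le n^{-4}$. Raise $\ell_j$ by a constant until its hinge has mass $n^{-10}$. The mass varies continuously, and the constant is at most $2\|\ell_j-h'\|_1\le n^C$, so the raised hinge lies in $\mathcal U$. Choose a close hinge $(\tilde\ell-h')_+$ from the fixed set, and put $E_j=\{\tilde\ell+\tilde\tau>h'\}$. Lemma 3 gives $\mu(E_j)\le Cn^{-10}$ and $\mu(\{u_j>0\}\setminus E_j)\le e^{-2p}$.

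Set $\tilde g=h'+\max_j\tilde u_j$ and $E=\bigcup_jE_j$, so that $\mu(E)\le1/n$. Since $h'+\max_ju_j=\max\{h',g\}$,
$$|g-\tilde g|\le(h-g)_++e_0+\max_j|u_j-\tilde u_j|.$$
The $L^2$ norm of the right side is at most $C\delta/p^2+Cn^{-3/2}\le\delta/p$. Outside $E$, it exceeds $1/p$ on a set of measure at most $(k+2)e^{-2p}\le e^{-p}$. This proves (1).

*Step 3: counting.* The pair $(\tilde g,E)$ is determined by $h'$ and by two unordered subsets, each of size at most $k$, of a set of size $N$. The logarithm of the number of pairs is at most
$$k\ln p+Ckm+2k\big(1+\ln(1+N/k)\big).$$
Here $\ln p=4\ln\ln n$ and $\gamma-1\le4(m-2)$. By Lemma 2, the expression is at most $Ck\pi_k$. □
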